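# Tight Bounds for Normalizing Linear Temporal Logic at Bounded Until Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every formula of LTL is equivalent to a formula of the class $\Delta_2$, and Esparza, Rubio, and Sickert showed that a single exponential blow-up suffices. Their general procedures introduce nested until operators. For the until-free fragment they give separate rules, without a size bound. We determine the cost of normalization when the nesting of until is restricted. We construct formulas of LTL[F,G], of length $n$ and over $O(n)$ propositions, all of whose $\Delta_2$-equivalents have either $2^{\Omega(n)}$ distinct subformulas or until depth $\Omega(n)$. Conversely, every LTL formula of length $n$ can be normalized with $2^{O(n)}$ distinct subformulas and no increase in until depth. The result can even be chosen as a Boolean combination of formulas $\sigma$ and $\mathbf G(\sigma\to\mathbf F\tau)$ with syntactically co-safe $\sigma,\tau$. For this stronger normal form the exponential bound is optimal whatever the until depth. Finally, for every fixed $i\ge2$ and every fixed bound on the until depth of input and output, translation into $\Delta_i$ costs $2^{\Theta(n^{1/(i-1)})}$ distinct subformulas in the worst case.

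## 1 Introduction

The Normalization Theorem for Linear Temporal Logic (LTL) goes back to Lichtenstein, Pnueli, and Zuck [10] and to Chang, Manna, and Pnueli [4]. It says that one alternation between the operators $\mathbf F,\mathbf U,\mathbf M$ and their duals $\mathbf G,\mathbf R,\mathbf W$ is enough: every formula has an equivalent in the class $\Delta_2$. The original procedures were non-elementary. Sickert and Esparza [12], and then Esparza, Rubio, and Sickert [5], reduced the blow-up to $2^{O(n)}$. In [12] it is conjectured that this is optimal.

These procedures remove alternations by adding until operators. Their basic step replaces $\mathbf G\psi$ by a formula $\psi\,\mathbf U\,\mathbf G\psi'$. So a formula with no binary temporal operator can turn into one that nests linearly many. This nesting, the *until depth*, is a classical measure in its own right, and it induces a strict hierarchy of expressive power [7, 13]. Section 5.6 of [5] asks whether the new until operators can be avoided for the fragment LTL[F,G,X], and gives rules that avoid them. It does not say what this costs, or what happens at the other levels of the until hierarchy. We answer both questions.

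We measure formulas by their length and by their *dag size*, the number of distinct subformulas. The latter bounds, up to a constant factor, the number of states of the alternating automata of [5]. Our results are as follows.

1. **Normalization needs exponential size or linear until depth.** There are formulas of LTL[F,G] of length $O(b)$ such that every equivalent $\Delta_2$-formula has dag size at least $2^b$ or until depth at least $b$ (Theorem 6).

2. **A stronger normal form that preserves until depth.** A formula is in *response form* if it is a Boolean combination of formulas $\sigma$ and $\mathbf G(\sigma\to\mathbf F\tau)$ with $\sigma,\tau\in\Sigma_1$. Every formula of length $n$ and until depth $j$ has a response form of until depth at most $j$, dag size $2^{O(n)}$, and length $2^{O((j+1)n)}$ (Theorem 10). Exponential size is necessary for this form even if the until depth may grow, and the premises $\sigma$ cannot be dropped (Propositions 11 and 12).

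3. **The price of each alternation.** For fixed $i\ge2$ and $j\le k$, translating formulas of length $n$ and until depth at most $j$ into $\Delta_i$-formulas of until depth at most $k$ has worst-case dag size $2^{\Theta(n^{1/(i-1)})}$ (Theorem 14).

In particular, normalization inside LTL[F,G,X], or inside any fixed level of the until hierarchy, has blow-up $2^{\Theta(n)}$ in both measures.

The lower bounds use a growing set of propositions. They also need the restriction on the target: the formulas of (1) have $\Sigma_2$-equivalents of linear length once linear until depth is allowed (Proposition 7). So we prove the bound conjectured in [12] for every procedure that keeps the until depth sublinear on until-free inputs. We make no claim about unrestricted $\Delta_2$.

Besides [5, 12], the closest earlier work is the following.

- Etessami and Wilke [7] separate the levels of the until hierarchy by counting letters between separators. Kučera and Strejček [9] prove general stuttering principles for formulas of bounded nesting depth. We hide information by the same kind of counting. Our Lemma 3 is a one-sided stuttering principle in which $\mathbf F$ and $\mathbf G$ may be nested freely.
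- Thérien and Wilke [13] characterize the until hierarchy algebraically, separating the role of $\mathbf F$ from that of $\mathbf U$. Section 5 performs a separation in this spirit while controlling size and alternation.
- Comparing two bit vectors is a standard source of succinctness gaps in temporal logic; see [6]. Tight exponential bounds for translating LTL[X,F] into past form appear in [1]. They concern a different target language.
- With past operators, alternation in unary temporal logic corresponds to quantifier alternation in two-variable logic [8]. Result (3) shows that the future-only hierarchy, which collapses in expressive power, remains strict in succinctness.
- The shape $\mathbf G(p\to\mathbf Fq)$ is that of Manna and Pnueli's response formulas [11], where $p$ and $q$ are past formulas. In Section 6 we replace negations by threshold formulas, as Berkowitz did for slice functions [2].

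Sections 2 and 3 fix notation. Section 4 proves the lower bound, Section 5 treats the response form, and Section 6 treats the classes above $\Delta_2$. Section 7 concludes.

## 2 Preliminaries

A word is an infinite sequence of sets of propositions, and $w_t$ is the suffix of $w$ starting at position $t\ge0$. Formulas are built from $\mathbf{tt}$, $\mathbf{ff}$, and literals with $\wedge,\vee$, the unary operators $\mathbf X,\mathbf F,\mathbf G$, and the *binary operators* $\mathbf U,\mathbf M,\mathbf W,\mathbf R$. The semantics is the usual one:

- $w\models\alpha\mathbf U\beta$ iff, for some $t$, $\beta$ holds at $t$ and $\alpha$ holds at all positions before $t$.
- $w\models\alpha\mathbf M\beta$ iff, for some $t$, $\alpha$ holds at $t$ and $\beta$ holds at all positions up to and including $t$.
- $\alpha\mathbf W\beta\equiv\alpha\mathbf U\beta\vee\mathbf G\alpha$ and $\alpha\mathbf R\beta\equiv\alpha\mathbf M\beta\vee\mathbf G\beta$.

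We write $\neg\varphi$ for the dual of $\varphi$ in negation normal form. Eliminating negations in this way at most doubles the dag size. The *length* of a formula is the number of nodes of its syntax tree. Its *$\mathbf X$-depth* is the largest number of $\mathbf X$-nodes on a branch. Since $\mathbf X$ distributes over every operator, it can always be pushed down to the literals.

As in [5], $\varphi\equiv^w\psi$ means that $\varphi$ and $\psi$ agree at every position of $w$. This relation is a congruence.

Words *agree on* a set $\Gamma$ of formulas if they satisfy the same members of $\Gamma$.

**Lemma 1.** Let $\Gamma$ be closed under subformulas. If $z$ and $z'$ agree on $\Gamma$, then so do $xz$ and $xz'$, for every finite word $x$.

*Proof.* By one-step unfolding, the value of a formula on $az$ is determined by the letter $a$ and the values on $z$ of its subformulas, including the formula itself. Apply induction on $|x|$. ∎

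## 3 The Safety-Progress Hierarchy and the Until Hierarchy

We use the syntactic classes of [3, 5].

- $\Sigma_0=\Pi_0$ consists of the propositional formulas.
- $\Sigma_{i+1}$ is the closure of $\Pi_i$ under $\wedge,\vee,\mathbf X,\mathbf F,\mathbf U,\mathbf M$.
- $\Pi_{i+1}$ is the closure of $\Sigma_i$ under $\wedge,\vee,\mathbf X,\mathbf G,\mathbf W,\mathbf R$.
- $\Delta_i$ is the closure of $\Sigma_i\cup\Pi_i$ under $\wedge,\vee$.

The classes are closed under subformulas, and negation exchanges $\Sigma_i$ and $\Pi_i$. A subformula $\mathbf G\psi$ of a $\Sigma_{i+1}$-formula belongs to $\Pi_i$.

A finite word is *good* for $\sigma$ if all its infinite extensions satisfy $\sigma$. Formulas of $\Sigma_1$ define guarantee properties [4]: every model of $\sigma\in\Sigma_1$ has a prefix that is good for $\sigma$.

The *until depth* of a formula is the largest number of binary operators on a branch of its syntax tree. The formulas of until depth $0$ form LTL[F,G,X], and those that also avoid $\mathbf X$ form LTL[F,G].

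## 4 A Lower Bound for Normalization

Let us first explain the idea. The last non-empty letter of a word carries a key $y\in\{0,1\}^b$. A $\Pi_1$-formula cannot read this key, because no finite prefix shows that a letter is the last one. Earlier in the word there are records labelled by keys, and our formula asks for a bit of the last record labelled $y$.

Suppose a normalized formula has fewer than $2^b$ subformulas. Then there is a key whose records none of its $\Pi_1$-subformulas $\mathbf G\psi$ can usefully inspect. So the bit must be read with $\mathbf F$ and the binary operators alone. We encode it so that this requires until depth $b$. The record can itself contain a new key, which lets us repeat the argument at every level of the hierarchy.

### 4.1 The formulas

Fix $b\ge1$. We use propositions $p_1,\dots,p_b$ and, for every level $\ell\ge1$, further propositions $\mathsf{key}^\ell,\#^\ell,q^\ell_1,\dots,q^\ell_b$, called the *tags of level $\ell$*. For $1\le h\le b$ define

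$$\mathit{one}^1_h=\mathbf F\big(\mathsf{key}^1\wedge\mathbf G(\neg\mathsf{key}^1\vee p_h)\big),\qquad \mathit{zero}^1_h=\mathbf F\big(\mathsf{key}^1\wedge\mathbf G(\neg\mathsf{key}^1\vee\neg p_h)\big).$$

Given the formulas of level $\ell$, let

$$\mathit{match}^\ell=\bigwedge_{h=1}^b\big((p_h\wedge\mathit{one}^\ell_h)\vee(\neg p_h\wedge\mathit{zero}^\ell_h)\big).$$

In the rest of the definition all tags have level $\ell+1$. We omit this index, and exponents on tags denote repetition. For a finite sequence $g$ over $\{\#,q_1,\dots,q_b\}$ define $[g]$ by

$$[\varepsilon]=\mathbf F(\mathsf{key}\wedge\mathit{match}^\ell),\qquad [a\,g]=\mathbf F\big(a\wedge\mathbf F(\neg a\wedge[g])\big),$$

and put

$$\mathit{one}^{\ell+1}_h=\mathbf F\big([\#\,q_h^{b+1}\#^b]\wedge\neg[\#^{b+2}]\big),\qquad \mathit{zero}^{\ell+1}_h=\mathbf F\big([\#^{b+1}]\wedge\neg[q_h^{b+1}\#^b]\big).$$

Finally, for $i\ge2$ let

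$$\mathit{end}=\mathbf G\bigwedge_{\ell\le i}\neg\mathsf{key}^\ell,\qquad \varphi_{i,b}=\mathbf F\,\mathit{end}\wedge\mathit{one}^i_1 .$$

By induction, $\mathit{one}^\ell_h$, $\mathit{zero}^\ell_h$, and $\mathit{match}^\ell$ belong to $\Sigma_{\ell+1}$. Each level multiplies the length by $O(b)$. So, for fixed $i$, the formula $\varphi_{i,b}$ belongs to $\Sigma_{i+1}$ and to LTL[F,G], has length $O(b^{i-1})$, and uses $O(b)$ propositions.

We now describe the intended models. Fix $d\ge0$. A *symbol* of a given level is one of the letters

$$\{\#\},\qquad\{q_h\},\qquad\{\mathsf{key}\}\cup\{p_h:y_h=1\}\quad(y\in\{0,1\}^b),$$

with the tag taken at that level, followed by $d+1$ empty letters. We denote these symbols by $\#$, $q_h$, and $K_y$. The *block* for $y$ is

$$B(y)=\#\;q_1^{\,b+y_1}\cdots q_b^{\,b+y_b},$$

and $Z=B(0,\dots,0)$.

A word $z$ *stores $y$ at level $\ell$* if:

- it ends in $\emptyset^\omega$ and has no tags of level above $\ell$; and
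- for every finite word $x$ without tags of level at most $\ell$, and every $h$, the word $xz$ satisfies $\mathit{one}^\ell_h$ iff $y_h=1$, and satisfies $\mathit{zero}^\ell_h$ iff $y_h=0$.

The formulas of level 1 read the last letter containing $\mathsf{key}^1$. So $PK_y\emptyset^\omega$ stores $y$ at level 1 whenever all its tags have level 1.

**Lemma 2.** Let $z$ store $y$ at level $\ell$, and take all symbols and blocks at level $\ell+1$. Let $s$ be a concatenation of blocks, and $P$ a concatenation of symbols different from $K_y$. Then $s\,B(y')\,Z^b\,K_y\,P\,z$ stores $y'$ at level $\ell+1$.

*Proof.* Prepend any finite word without tags of level at most $\ell+1$. The formula $\mathsf{key}\wedge\mathit{match}^\ell$ holds only at the displayed $K_y$. Tags of level $\ell+1$ are separated by empty letters. Hence $[g]$ holds at $t$ iff $t$ is not after the first letter of $K_y$ and $g$ is a subsequence of the tags from $t$ up to $K_y$.

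Let $t_0$ be the first position of $B(y')$. From $t_0$ up to $K_y$ there are exactly $b+1$ tags $\#$. The formula $[q_h^{b+1}\#^b]$ holds at $t_0$ iff $y'_h=1$, and in that case it also holds at all earlier positions. Since $[\#^{b+1}]$ holds exactly at the positions $t\le t_0$, the claim for $\mathit{zero}^{\ell+1}_h$ follows.

At a position satisfying $\neg[\#^{b+2}]$, an occurrence of $\#\,q_h^{b+1}\#^b$ must start at $t_0$ and take its $q_h$'s from $B(y')$. So $\mathit{one}^{\ell+1}_h$ implies $y'_h=1$. Conversely, if $y'_h=1$ then $t_0$ is a witness. ∎

### 4.2 One-sided stuttering

**Lemma 3 (Insertion Lemma).** Let $\chi$ have until depth less than $b$ and $\mathbf X$-depth at most $d$. Let $w=xu^bz$ and $w'=xu^{b+1}z$, where $|u|>d$. Assume that every subformula $\mathbf G\psi$ of $\chi$ has the same value on $w_t$ and $w'_t$ for all $t<|xu^b|$. Then $w\models\chi$ implies $w'\models\chi$.

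*Proof.* Push $\mathbf X$ down to the literals, and call a literal with its preceding $\mathbf X$'s an atom. Note that

$$w_t=w'_{t+|u|}\quad\text{for all }t\ge|x|.\tag{1}$$

For $0\le j<b$ let $T_j=|x|+(b-1-j)|u|$, so $T_j\ge|x|$. We prove by structural induction that, if a subformula $\psi$ has until depth at most $j$ and $t\le T_j$, then $w_t\models\psi$ implies $w'_t\models\psi$. The lemma is the case $t=0$.

*Atoms and $\mathbf G$-formulas.* Such a formula is equivalent to $\mathbf X^e\gamma$, where $e\le d$ and $\gamma$ is a literal or a $\mathbf G$-subformula of the original $\chi$. We have $t+e<|xu^b|$, so $\gamma$ has the same value at position $t+e$ of both words.

*Constants, conjunctions, and disjunctions* are immediate.

*Case $\psi=\mathbf F\alpha$.* Let $t'\ge t$ be a witness in $w$. If $t'\ge|x|$, use (1). Otherwise $t'\le T_j$, and the induction hypothesis applies.

*Binary operators.* The arguments $\alpha,\beta$ have until depth at most $j-1$. Let $f(s)=s$ for $s\le T_{j-1}$, and $f(s)=s-|u|$ otherwise. By the induction hypothesis and (1), if $\alpha$ or $\beta$ holds at $f(s)$ in $w$, then it holds at $s$ in $w'$.

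Since $t\le T_j=T_{j-1}-|u|$, the map $f$ sends $[t,\infty)$ into itself. So if an argument holds forever from $t$ in $w$, it does so in $w'$.

Now let $t'\ge t$ be a witness for $\alpha\mathbf U\beta$ or $\alpha\mathbf M\beta$ in $w$. Put $s'=t'$ if $t'\le T_{j-1}$, and $s'=t'+|u|$ otherwise. Then $f(s')=t'$, and $f$ maps $[t,s')$ into $[t,t')$. So $s'$ is a witness in $w'$. This covers all four operators. ∎

### 4.3 Hiding a key

We first hide a key from $\Sigma_1$, and then climb the hierarchy one level at a time.

**Lemma 4.** For every finite $\Gamma\subseteq\Sigma_1$ there is a finite word $P$ such that the words $z_y=PK_y\emptyset^\omega$, for $y\in\{0,1\}^b$, have only tags of level 1 and agree on $\Gamma$.

*Proof.* Among the finite words with only tags of level 1, let $P$ be good for as many members of $\Gamma$ as possible. If $z_y\models\sigma\in\Gamma$, then some prefix of $z_y$ extending $P$ is good for $\sigma$. By maximality, $P$ is already good for $\sigma$. So every $z_{y'}$ satisfies $\sigma$. ∎

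**Lemma 5.** Let $\Phi$ have dag size less than $2^b$ and until depth less than $b$. Let $C$ consist of the subformulas of $\Phi$ and their negations. For every $\ell\ge1$ there are words $z_y$, for $y\in\{0,1\}^b$, that agree on $C\cap(\Sigma_\ell\cup\Pi_\ell)$ and such that $z_y$ stores $y$ at level $\ell$.

*Proof.* Let $d$ be the $\mathbf X$-depth of $\Phi$. Since $C$ is closed under negation, agreement on $C\cap\Sigma_\ell$ suffices. Lemma 4 gives the case $\ell=1$.

Let the words $z_y$ be given for level $\ell$, and take all symbols at level $\ell+1$. A *$y$-word* is a concatenation of symbols from $\{\#,q_1,\dots,q_b,K_y\}$. Let $\mathcal G$ be the set of formulas of the form $\mathbf G\psi$ in $C\cap\Pi_\ell$. Each is a $\mathbf G$-subformula of $\Phi$ or the negation of an $\mathbf F$-subformula, so $|\mathcal G|<2^b$.

*Claim 1.* There are a key $y$ and a concatenation $P$ of symbols different from $K_y$ such that, for every $y$-word $x$, the words $Pz_y$ and $xPz_y$ agree on $\mathcal G$.

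For a finite word $P$, let $\mathcal G(P)$ be the set of members of $\mathcal G$ satisfied by $Pz_y$. By Lemma 1 this set does not depend on $y$. By the semantics of $\mathbf G$, we have $\mathcal G(xP)\subseteq\mathcal G(P)$.

Start with $P=\varepsilon$ and go through the keys one by one. If some $y$-word $x$ for the current key makes the inclusion strict, replace $P$ by $xP$ and go to the next key. Otherwise stop. There are at most $|\mathcal G|<2^b$ replacements, so the process stops at some key. At that point $P$ contains only earlier keys. This proves the claim.

Fix these $y$ and $P$. If $\gamma\in\mathcal G$ holds on $Pz_y$, then it holds on $xPz_y$, and hence at all its positions. Otherwise it fails at all positions inside $x$. So the value of $\gamma$ at a position inside a $y$-word $x$ in $xPz_y$ depends neither on the position nor on $x$.

For a concatenation $s$ of blocks let $w(s)=s\,Z^bK_yPz_y$.

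*Claim 2.* If $\chi\in C\cap\Sigma_{\ell+1}$ and $w(s)\models\chi$, then $w(sB(y'))\models\chi$ for every $y'$.

First replace $Z^b$ by $Z^{b+1}$. Then, in the first of these $b+1$ blocks, replace $q_h^b$ by $q_h^{b+1}$ for each $h$ with $y'_h=1$. The result is $w(sB(y'))$. Every step takes place inside a $y$-word followed by $Pz_y$. All $\mathbf G$-subformulas of $\chi$ belong to $\mathcal G$, so Lemma 3 applies to every step. This proves the claim.

Choose $s$ such that $w(s)$ satisfies as many members of $C\cap\Sigma_{\ell+1}$ as possible. By Claim 2, all words $w(sB(y'))$ satisfy exactly these members. By Lemma 2, $w(sB(y'))$ stores $y'$ at level $\ell+1$. ∎

### 4.4 The Lower Bound Theorem

**Theorem 6.** Fix $i\ge2$. For every $b\ge1$, the formula $\varphi_{i,b}$ is a $\Sigma_{i+1}$-formula of LTL[F,G] of length $O(b^{i-1})$. Every equivalent $\Delta_i$-formula has dag size at least $2^b$ or until depth at least $b$.

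*Proof.* Let $\Phi\in\Delta_i$ violate both bounds, and take the words $z_y$ of Lemma 5 for level $i$. The formula $\Phi$ is a Boolean combination of members of $C\cap(\Sigma_i\cup\Pi_i)$, so it has the same value on all of them. But $z_y\models\varphi_{i,b}$ iff $y_1=1$. ∎

For these formulas, the threshold $b$ on the until depth is optimal up to a constant factor.

**Proposition 7.** For fixed $i$, the formula $\varphi_{i,b}$ is equivalent to a $\Sigma_2$-formula of length $O(b^{i-1})$ and until depth $O(b)$.

*Proof.* Let $\mathbf G\xi$ be a subformula of $\mathit{one}^i_1$. By inspection of the definitions, its negation implies $\mathbf F\,\mathsf{key}^\ell$ for some $\ell\le i$. So $\mathit{end}$ implies $\mathbf G\xi$. It follows that $\mathbf G\xi\equiv^w\xi\,\mathbf U\,\mathit{end}$ whenever $w\models\mathbf F\,\mathit{end}$.

Perform this replacement throughout $\mathit{one}^i_1$. The resulting formula is built from literals and $\mathit{end}\in\Pi_1$ with $\wedge,\vee,\mathbf F,\mathbf U$. Its length has grown by a constant factor, and each level contributes $O(b)$ nested temporal operators. ∎

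## 5 Normalization without New Until Nesting

A *response formula* is a formula $\mathbf G(\sigma\to\mathbf F\tau)$ with $\sigma,\tau\in\Sigma_1$. A formula is in *response form* if it is a Boolean combination of response formulas and $\Sigma_1$-formulas. Response formulas belong to $\Pi_2$, so formulas in response form belong to $\Delta_2$.

As an example, consider $\varphi=\mathbf F(a\wedge\mathbf G(b\vee\mathbf Fc))\in\Sigma_3$, and let $\rho=\mathbf G(\neg b\to\mathbf Fc)$. If $w\models\rho$, then $\mathbf G(b\vee\mathbf Fc)\equiv^w\mathbf{tt}$. Otherwise $\mathbf G(b\vee\mathbf Fc)\equiv^w\mathbf Gb$. So

$$\varphi\equiv(\rho\wedge\mathbf Fa)\vee\big(\neg\rho\wedge\neg\mathbf G(a\to\mathbf F\neg b)\big).$$

This is a case distinction in the style of the contextual normalization of [5]. The contexts of [5] record which formulas hold infinitely often. Ours record the order in which formulas stop holding.

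### 5.1 Cuts and windows

A *cut* is a formula $c=\mathbf F\sigma$ with $\sigma\in\Sigma_1$. On a word $w$ it holds exactly at the positions $t<c(w)$, for some $c(w)\in\mathbb N\cup\{\infty\}$. The cuts $0=\mathbf F\,\mathbf{ff}$, $\infty=\mathbf F\,\mathbf{tt}$, $\min(c,c')=\mathbf F(c\wedge c')$, and $\max(c,c')=\mathbf F(c\vee c')$ have the values that their names suggest.

We use the following tests, all in response form.

- $(c\le c')$ is the formula $\mathbf G(c\to c')$. It holds iff $c(w)\le c'(w)$. Its negation is written $(c'<c)$.
- For $c=\mathbf F\sigma$ and $\theta\in\Sigma_1$, let $\mathrm{at}(c,\theta)=\neg\mathbf G\big((c\wedge\mathbf X\theta)\to\mathbf F\mathbf X\sigma\big)$. It holds iff $0<c(w)<\infty$ and $\theta$ holds at position $c(w)$.

An *atom* is a constant or a formula $\mathbf X^ea$ for a proposition $a$. A *local formula* is built from atoms and cuts, regarded as leaves, with $\neg,\wedge,\mathbf U,\mathbf M$. Its *weight* is the number of its cut leaves plus the number of its binary operators outside the leaves.

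A *piece* is a tuple $(g,l,r,\theta^+,\theta^-)$, where the *guard* $g$ is in response form, $l$ and $r$ are cuts, and $\theta^+,\theta^-\in\Sigma_1$. Its *window* on $w$ is the interval $[l(w),r(w))$ if $w\models g$, and is empty otherwise.

A finite list of pieces is a *decomposition* of $\psi$ if, on every word:

- the windows are pairwise disjoint and cover $\mathbb N$; and
- at every position in the window of a piece, $\psi$, $\theta^+$, and $\neg\theta^-$ have the same value.

**Lemma 8.** A local formula of weight $e$ has a decomposition with at most $3^e$ pieces.

*Proof.* We proceed by structural induction.

An atom $A$ has the single piece $(\mathbf{tt},0,\infty,A,\neg A)$. A cut $c$ has the pieces $(\mathbf{tt},0,c,\mathbf{tt},\mathbf{ff})$ and $(\mathbf{tt},c,\infty,\mathbf{ff},\mathbf{tt})$. Negation exchanges $\theta^+$ and $\theta^-$.

For a formula with two arguments $\alpha,\beta$, intersect their windows. That is, for each pair of pieces, conjoin the guards, take the maximum of the left cuts, and take the minimum of the right cuts. This gives *cells* $(g,l,r,\alpha^\pm,\beta^\pm)$ whose windows partition $\mathbb N$. For $\alpha\wedge\beta$, each cell yields the piece $(g,l,r,\alpha^+\wedge\beta^+,\alpha^-\vee\beta^-)$.

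*Case $\psi=\alpha\mathbf U\beta$.* Call a position *decisive* if it satisfies $\neg\alpha\vee\beta$. Then $\psi$ holds at $t$ iff there is a decisive position $t'\ge t$ and the first one satisfies $\beta$. For each cell put

$$m=\max\big(l,\ \mathbf F((\alpha^-\vee\beta^+)\wedge r)\big),\qquad\theta^+=\alpha^+\mathbf U\beta^+,\qquad\theta^-=\alpha^-\mathbf M\beta^-.$$

Assume that the guard of the cell holds. Then $[l,m)$ consists of the positions $t$ of the window for which the window contains a decisive position $t'\ge t$. The rest of the window is $[m,r)$. If $l\ge r$, both intervals are empty.

Let $t\in[l,m)$, and let $t'$ be the first decisive position from $t$ on. The formulas $\alpha^\pm,\beta^\pm$ are correct on $[t,t']$, and $\alpha\wedge\neg\beta$ holds on $[t,t')$. Hence $\theta^+$ holds at $t$ iff $\beta$ holds at $t'$, and $\theta^-$ holds at $t$ iff $\beta$ fails at $t'$. So $(g,l,m,\theta^+,\theta^-)$ is a correct piece.

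On $[m,r)$ the value of $\psi$ is constant, and it is determined by the next window that contains a decisive position. Index the cells by $p,q,q'$, and define

$$\mathrm{after}(p,q)=g_q\wedge(l_q<m_q)\wedge(r_p\le l_q),$$

$$v_p=\bigvee_q\Big(\mathrm{after}(p,q)\wedge\mathrm{at}(l_q,\theta^+_q)\wedge\bigwedge_{q'}\big(\mathrm{after}(p,q')\to(l_q\le l_{q'})\big)\Big).$$

Assume that the window of $p$ is nonempty. Then $\mathrm{after}(p,q)$ says that the window of $q$ comes later and contains a decisive position. In that case $0<l_q(w)<\infty$. So $v_p$ says that such a window exists and that $\psi$ holds at the start of the earliest one. This is the value of $\psi$ on $[m_p,r_p)$. We therefore add the pieces

$$(g_p\wedge v_p,m_p,r_p,\mathbf{tt},\mathbf{ff})\qquad\text{and}\qquad(g_p\wedge\neg v_p,m_p,r_p,\mathbf{ff},\mathbf{tt}).$$

*Case $\psi=\alpha\mathbf M\beta$.* Now call a position decisive if it satisfies $\alpha\vee\neg\beta$. Again $\psi$ holds iff the first decisive position exists and satisfies $\beta$. Use the same construction with $\alpha^+\vee\beta^-$ in the definition of $m$, and with $\theta^+=\alpha^+\mathbf M\beta^+$ and $\theta^-=\alpha^-\mathbf U\beta^-$.

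In both cases each cell yields three pieces, which gives the bound. ∎

### 5.2 Replacing F-formulas by cuts

A *selector* for a formula $\mathbf F\psi$ is a finite list of pairs $(h,c)$, where $h$ is in response form and $c$ is a cut, such that every word satisfies some $h$, and $w\models h$ implies $\mathbf F\psi\equiv^wc$.

**Lemma 9.** If $\psi$ is a local formula of weight $e$, then $\mathbf F\psi$ has a selector with at most $3^e+1$ pairs.

*Proof.* For every piece $p$ of the decomposition of $\psi$ let

$$c_p=\mathbf F(\theta_p^+\wedge r_p),\qquad o_p=g_p\wedge(l_p<c_p).$$

Then $o_p$ holds iff $\psi$ holds somewhere in the window of $p$. In that case $c_p(w)$ is the supremum of $t+1$ over the positions $t$ of the window that satisfy $\psi$.

The formula $\mathbf F\psi$ holds exactly below the largest of these values, and nowhere if no $o_p$ holds. So we can take the pairs

$$\Big(o_p\wedge\bigwedge_q\big(o_q\to(c_q\le c_p)\big),\ c_p\Big)\quad\text{for all }p,\qquad\text{and}\qquad\Big(\bigwedge_q\neg o_q,\ 0\Big).\qquad∎$$

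### 5.3 The Normalization Theorem for response form

**Theorem 10.** Every formula $\varphi$ of length $n$ and until depth $j$ is equivalent to a formula in response form of until depth at most $j$, dag size $2^{O(n)}$, and length $2^{O((j+1)n)}$. Moreover:

$(*)$ If a proposition lies under at most $e$ binary operators wherever it occurs in $\varphi$, then the same is true in the response form.

*Proof.* Push $\mathbf X$ down to the propositions. Express $\vee,\mathbf G,\mathbf W,\mathbf R$ by their duals and negation. No subformula is duplicated.

The *children* of an $\mathbf F$-node are the topmost $\mathbf F$-nodes of its argument. If we replace them by cuts, the argument becomes a local formula. We call its weight the weight of the node. The children and the weight of the whole formula are defined in the same way.

*Construction.* We build selectors bottom-up. Consider a node $\mathbf F\psi(u_1,\dots,u_s)$ with children $u_1,\dots,u_s$. For every choice of pairs $(h_1,c_1),\dots,(h_s,c_s)$ from their selectors, apply Lemma 9 to $\psi(c_1,\dots,c_s)$. For each resulting pair $(h,c)$, output $(h_1\wedge\dots\wedge h_s\wedge h,\ c)$. Since $\equiv^w$ is a congruence, these pairs form a selector for the node.

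At the top we have $\varphi=\psi(u_1,\dots,u_s)$. By Lemma 8, $\varphi$ is equivalent to the disjunction of the formulas

$$h_1\wedge\dots\wedge h_s\wedge g\wedge\neg l\wedge r\wedge\theta^+$$

over all choices of pairs and all pieces of $\psi(c_1,\dots,c_s)$. Indeed, $g\wedge\neg l\wedge r$ says that position $0$ lies in the window. This disjunction is in response form.

*Until depth.* Binary operators are introduced only in the formulas $\theta^\pm$. Each of these follows the syntax tree of a part of the input, with some subtrees replaced by constants. Cuts and guards are never placed under a binary operator. This gives the bound $j$ and property $(*)$.

*Dag size.* There are at most $n$ $\mathbf F$-nodes, and the weights sum to at most $n$. So every decomposition has at most $K=3^n$ pieces. Every selector, and every set of choices, has at most $2^n3^n$ elements. For each node and each choice, the construction creates a number of subformulas polynomial in $K$ and $n$. The total is $2^{O(n)}$.

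*Length.* Every $\theta^\pm$ has length $O(n^2)$. Consider the maximal length of the cuts built at a node. It is at most the sum of the corresponding lengths for the arguments plus $O(n^2)$, except at a binary operator, where it is at most twice that. So all cuts have length $\Lambda=O(2^jn^3)$.

Within a decomposition, guard lengths add up at conjunctions. A binary operator turns cell guards of length $\gamma$ into guards of length $O(K^2(\gamma+\Lambda))$, and this happens at most $j$ times on a branch. Lemma 9 contributes one more factor $O(K)$. Thus the guards produced by Lemmas 8 and 9 have length $2^{O((j+1)n)}$.

Only cuts, and not guards, are passed on to later decompositions. So the final formula is a disjunction of $2^{O(n)}$ conjunctions, each of $O(n)$ formulas of length $2^{O((j+1)n)}$. ∎

### 5.4 Optimality of the response form

The exponential bound of Theorem 10 cannot be improved by allowing the until depth to grow.

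**Proposition 11.** The formula $\psi_b=\mathbf F(\mathsf{key}^2\wedge\mathit{match}^1)$ belongs to $\Sigma_2$ and has length $O(b)$. Every equivalent Boolean combination of $\Sigma_1$-formulas and response formulas combines at least $2^b$ distinct such formulas.

*Proof.* Negating the response formulas, we may assume that every component is a $\Sigma_1$-formula or has the form $\mathbf F\delta$, where $\delta$ is a Boolean combination of $\Sigma_1$-formulas. Apply Lemma 4 to all these $\Sigma_1$-formulas and their subformulas, obtaining words $z_y$.

Say that a finite word $P$ *witnesses* $\delta$ if $\delta$ holds at one of the first $|P|$ positions of $Pz_y$. By Lemma 1 this does not depend on $y$. It is preserved when a word is prepended to $P$. The *score* of a pair $(Q,P)$ of finite words is the number of $\Sigma_1$-components for which $Q$ is good, plus the number of remaining components $\mathbf F\delta$ such that $P$ witnesses $\delta$.

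Start with $Q=P=\varepsilon$ and go through the keys. We maintain that the tag $\mathsf{key}^2$ occurs in $Q$ and $P$ only with keys already treated. Let $y$ be the current key, and let $K_y$ have level 2. Then $QK_yPz_y$ satisfies $\psi_b$ and $QPz_y$ does not. So some component holds on one of these two words, say $xz_y$, and fails on the other.

- If the component is $\sigma\in\Sigma_1$, then $Q$ is not good for it. Replace $Q$ by a longer prefix of $xz_y$ that is good for $\sigma$.
- If the component is $\mathbf F\delta$, then it fails on the common suffix $Pz_y$. So $x$ witnesses $\delta$ and $P$ does not. Replace $P$ by $x$, which ends in $P$.

Each of the $2^b$ keys increases the score, and the score is at most the number of components. ∎

The shape of the normal form cannot be simplified to $\mathbf G\sigma$, at any cost in size. Note that this shape includes $\mathbf{GF}\sigma$.

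**Proposition 12.** The response formula

$$\rho=\mathbf G\big(\mathbf F(a\wedge\mathbf{XF}(a\wedge\mathbf{XF}c))\to\mathbf F(c\wedge\mathbf{XF}c)\big)$$

is not equivalent to a Boolean combination of formulas $\sigma$ and $\mathbf G\sigma$ with $\sigma\in\Sigma_1$.

*Proof.* Otherwise $\rho$ is equivalent to a Boolean combination of formulas $\pi$ and $\mathbf F\pi$, where $\pi$ ranges over a finite set $\Gamma\subseteq\Pi_1$. Let $d$ bound their $\mathbf X$-depth.

By the stuttering principle of [9], a formula of $\mathbf X$-depth at most $d$ has the same value on all words $s\emptyset^rz$ with $r>d$. So if $s\emptyset^{d+1}z\models\pi$, then no prefix of $s\emptyset^\omega$ is good for $\neg\pi$. Hence

$$s\emptyset^{d+1}z\models\pi\quad\text{implies}\quad s\emptyset^\omega\models\pi.\tag{2}$$

Let $A=\{a\}\emptyset^{d+1}$ and $C=\{c\}\emptyset^{d+1}$. Choose $x\in\{A,CA\}^+$ such that $x\emptyset^\omega$ satisfies as few members of $\Gamma$ as possible. By (2), the words $w=xAACA\emptyset^\omega$ and $w'=xCACA\emptyset^\omega$ agree on $\Gamma$.

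Both words end in $z_0=\emptyset^{d+1}CA\emptyset^\omega$. Take any suffix of either word other than $\emptyset^\omega$, and replace everything after its first $a$ by empty letters. The result is a suffix of $z_0$. So, by (2), each of $w$ and $w'$ satisfies $\mathbf F\pi$ iff $z_0$ does. But $w'\models\rho$ and $w\not\models\rho$. ∎

## 6 The Higher Classes of the Hierarchy

We now match Theorem 6 for every $i$. The plan is to split a formula into $i-1$ layers that branch little, and to spend one alternation on each layer.

Call a node *temporal* if it is labelled by $\mathbf F$, $\mathbf G$, or a binary operator. The *width* of a formula is the number of temporal nodes with no temporal node below them.

**Lemma 13.** A formula of length $n$, until depth $j$, and width at most $b$, where $b\ge1$, has a response form of until depth at most $j$ and dag size $2^{O((j+1)b)}n^{O(1)}$ that satisfies $(*)$.

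*Proof.* We refine the construction of Theorem 10. Call an $\mathbf F$-node *simple* if it has exactly one child and weight 1. Its argument $\psi(u)$ is then a Boolean combination of atoms and one occurrence of the child $u$. Let $\theta_0=\psi(\mathbf{ff})$ and $\theta_1=\psi(\mathbf{tt})$. Both belong to $\Sigma_1$. Let $(h,c)$ range over the selector of $u$.

- If $u$ occurs positively, then $\psi(c)\equiv\theta_0\vee(\theta_1\wedge c)$. The pairs $\big(h,\mathbf F(\theta_0\vee(\theta_1\wedge c))\big)$ form a selector with as many pairs as that of $u$.
- If $u$ occurs negatively, then $\psi(c)\equiv\theta_1\vee(\theta_0\wedge\neg c)$, and $\theta_1$ implies $\theta_0$. So $\mathbf F\psi(c)\equiv^w\mathbf F\theta_0$ if $w\models(c<\mathbf F\theta_0)$, and $\mathbf F\psi(c)\equiv^w\mathbf F\theta_1$ otherwise. Let $H=\bigvee_{(h,c)}\big(h\wedge(c<\mathbf F\theta_0)\big)$. The two pairs $(H,\mathbf F\theta_0)$ and $(\neg H,\mathbf F\theta_1)$ form a selector.

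We treat all other nodes as before. Every $\mathbf F$-node has a non-simple $\mathbf F$-node at or below it. So, by induction, its selector has at most $\prod(3^e+1)$ pairs, where the product ranges over the non-simple $\mathbf F$-nodes at or below it and $e$ denotes their weights.

There are at most $jb$ binary operators, since each lies on the branch to one of the at most $b$ lowest temporal nodes. The forest of $\mathbf F$-nodes has at most $b$ leaves and at most $b$ roots. Its nodes with two or more children have at most $2b$ children in total. A non-simple node with exactly one child has a binary operator in its local formula.

Hence the number of non-simple nodes, their total weight, and the weight of the whole formula are all $O((j+1)b)$. The count in the proof of Theorem 10 now gives the claimed dag size. Simple nodes introduce no binary operators, so the until depth and $(*)$ are unaffected. ∎

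Let $N_{i,j,k}(n)$ be the least $N$ such that every formula of length at most $n$ and until depth at most $j$, over any set of propositions, is equivalent to a $\Delta_i$-formula of until depth at most $k$ and dag size at most $N$.

**Theorem 14.** For all fixed $i\ge2$ and $k\ge j\ge0$,

$$N_{i,j,k}(n)=2^{\Theta(n^{1/(i-1)})}.$$

For $i=2$ the same holds with length in place of dag size.

*Proof.* The lower bounds follow from Theorem 6, taking $b>k$ as large as the length $n$ permits. For $i=2$ the upper bounds are given by Theorem 10. So let $i\ge3$, let $\varphi$ have length at most $n$ and until depth at most $j$, and put $b=\lceil n^{1/(i-1)}\rceil$.

*Layers.* The *layer* of an occurrence of a subformula is the least $\ell\ge1$ such that its length is at most $b^\ell$. All layers are at most $i-1$. An occurrence is a *root* if it is $\varphi$ or its parent has a higher layer.

Given a root $\psi$ of layer $\ell$, replace its maximal subformulas of lower layers, which are roots too, by distinct fresh propositions. The resulting formula has width at most $b$, because its lowest temporal nodes head disjoint subformulas of $\psi$ of length at least $b^{\ell-1}$. Lemma 13 gives it a response form $\psi^\circ$ of dag size $2^{O(b)}$.

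*Counting.* Group the roots of layers at most $i-2$ by their layer and their until depth. There are at most $(i-2)(j+1)$ groups. For each group, list the formulas $\tau$ of all response formulas $\mathbf G(\sigma\to\mathbf F\tau)$ in the forms $\psi^\circ$ of its members.

The *count* of a word for this group is the number of listed $\tau$ such that the word satisfies $\mathbf{FG}\neg\tau$, where the fresh propositions stand for the subformulas they replace. A word and its suffixes have the same counts. There are $2^{O(b)}$ possible vectors $\kappa$ of counts.

*Translation for a given $\kappa$.* For each root $\psi$ of layer $\ell\le i-2$ we construct formulas $\psi^+,\psi^-\in\Sigma_{\ell+1}$ such that:

- their until depth is at most that of $\psi$; and
- $\psi^+\equiv^w\psi$ and $\psi^-\equiv^w\neg\psi$ whenever $\kappa$ gives the counts of $w$ for all groups of layers at most $\ell$.

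Assume this has been done below layer $\ell$. For a $\Sigma_1$-formula $\sigma$ occurring in $\psi^\circ$, obtain $\hat\sigma$ as follows. If a fresh proposition stands for $\chi$, replace its positive literal by $\chi^+$ and its negative literal by $\chi^-$. Then $\hat\sigma\in\Sigma_\ell$. By Lemma 13 and $(*)$, its until depth is at most that of $\psi$.

The formulas $\hat\sigma$, $\neg\hat\sigma$, and $\neg\mathbf G(\hat\sigma\to\mathbf F\hat\tau)$ belong to $\Sigma_{\ell+1}$. For unnegated response formulas we use the following equivalence, an instance of a rule of [5] for LTL[F,G,X]:

$$\mathbf G(\hat\sigma\to\mathbf F\hat\tau)\equiv\mathbf G\neg\hat\sigma\ \vee\ \mathbf F(\hat\tau\wedge\mathbf{XG}\neg\hat\sigma)\ \vee\ \mathbf{GF}\hat\tau .$$

It follows by distinguishing whether $\hat\tau$ holds never, for a last time, or infinitely often. The first two disjuncts belong to $\Sigma_{\ell+1}$.

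Let $\kappa_0$ be the entry of $\kappa$ for the group of $\psi$. If the counts are correct, then $\mathbf{GF}\hat\tau$ holds iff at least $\kappa_0$ of the formulas $\mathbf{FG}\neg\hat\tau'$ hold, where $\tau'$ ranges over the *other* entries of the list. We replace $\mathbf{GF}\hat\tau$ by this threshold condition. For a list of $S$ entries, the usual recurrence expresses it with $O(S^2)$ shared conjunctions and disjunctions, so it belongs to $\Sigma_{\ell+1}$. Its until depth is at most that of $\psi$, because all members of the group have the same until depth.

Applying these replacements to $\psi^\circ$ and to $\neg\psi^\circ$ yields $\psi^+$ and $\psi^-$.

*Assembling the formula.* Let $\varphi_\kappa$ be $\varphi^\circ$ with every $\sigma$ and $\tau$ replaced by $\hat\sigma$ and $\hat\tau$. These belong to $\Sigma_{i-1}$, so $\varphi_\kappa\in\Delta_i$.

Let $\mathit{check}_\kappa$ say that, in each group, the number of true formulas $\mathbf{FG}\neg\hat\tau$ equals the corresponding entry of $\kappa$. This formula also belongs to $\Delta_i$. The formulas $\hat\tau$ of a layer depend only on the entries for lower layers. So, by induction on the layers, a word satisfies $\mathit{check}_\kappa$ iff $\kappa$ is its vector of counts. Therefore

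$$\varphi\equiv\bigvee_\kappa(\mathit{check}_\kappa\wedge\varphi_\kappa).$$

The right-hand side is a $\Delta_i$-formula of until depth at most $j$. It has $2^{O(b)}$ disjuncts, each of dag size $2^{O(b)}$. ∎

## 7 Conclusion

The Normalization Theorem can be strengthened in two ways within a single exponential number of subformulas. The until depth need not increase, and all alternation can be confined to response formulas at the top of the syntax tree. Either requirement alone makes the exponential blow-up necessary.

This gives a quantitative answer to the question of [5] about LTL[F,G,X]. New until operators can be avoided at single exponential cost, but a procedure with subexponential output must nest linearly many of them in the worst case. At any fixed until depth, allowing $\Delta_i$ instead of $\Delta_2$ lowers the worst-case dag size to $2^{\Theta(n^{1/(i-1)})}$, so no fixed number of alternations makes it polynomial.
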